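\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,bbm,fullpage,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\trans}{\intercal}
\newcommand{\W}{\vec{W}}
\newcommand{\V}{\vec{V}}
\newcommand{\A}{\vec{A}}
\newcommand{\Ws}{\vec{W}^{*}}
\newcommand{\Wh}{\widehat{\vec{W}}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title[Consistency of multi-class logistic regression]{A proof of consistency of the multi-class logistic regression network with arbitrary inputs}
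\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F12, 62J12, 62L05, 68T05}

\begin{document}

\begin{abstract}
We study the soft-max layer, trained without a regularizer on a growing sample whose labels follow the model. The inputs are arbitrary: they may be dependent, unbounded, and chosen in response to earlier labels. We prove that, for Lebesgue almost every true weight matrix, the minimum of the cross-entropy loss eventually exists and converges to the true weights whenever any estimator does, and we give an explicit necessary and sufficient condition for this. In particular, divergence of the smallest eigenvalue of the Hessian suffices, with none of the side conditions of the classical theory. The second result is that no estimator has an almost sure error bound which is better by more than a factor of $2$, in any norm and any dimension. This factor is sharp. Finally, we show that the exceptional null set cannot be removed. Already for two classes and two features, the Fisher information can diverge everywhere while the trained weights are unbounded for a Baire generic choice of the true weights.
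\end{abstract}

\maketitle

\section{Notation and definitions}

A multi-class logistic regression network with $C\ge2$ classes sends an input $\vec x\in\reals^D$ to the probability vector
\[
\vec y=\boldsymbol\sigma(\W\vec x),\qquad \sigma_i(\vec u)=\frac{e^{u_i}}{\sum_{j=1}^Ce^{u_j}},
\]
where $\W$ is a $C\times D$ matrix of weights. We receive a stream of inputs $\vec x^{(1)},\vec x^{(2)},\ldots$ with one-hot labels $\vec t^{(1)},\vec t^{(2)},\ldots$. The cross-entropy loss of the first $N$ samples is
\[
L_N(\W)=-\sum_{n=1}^N\sum_{i=1}^Ct_i^{(n)}\log\sigma_i\bigl(\W\vec x^{(n)}\bigr).
\]
It is convex and real analytic. Adding one vector to all rows of $\W$ does not affect $\vec y$, so, as in \cite{rychlik}, we only use weights in the space
\[
Z=\{\W:\mathbbm 1^\trans\W=0\},\qquad d:=\dim Z=(C-1)D,
\]
equipped with the Frobenius norm and with Lebesgue measure.

The \emph{well of depth $a\ge0$} and the \emph{width} of the loss are
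\[
S_N(a)=\Bigl\{\W\in Z:L_N(\W)\le\inf_ZL_N+a\Bigr\},\qquad r_N=\diam S_N(1)\in(0,\infty].
\]
If $r_N<\infty$ then $L_N$ attains its minimum. It does so at only one point, since an analytic function which is constant on a segment is constant on the whole line. We call this point $\Wh_N$; it is the maximum likelihood estimate. Conversely, a convex function with a unique minimizer has bounded wells. The statement ``$\Wh_N\to\Ws$'' will always include the claim that $\Wh_N$ exists for all large $N$. By convexity,
\begin{equation}\label{eq:radius}
R_N(a):=\max_{\W\in S_N(a)}\|\W-\Wh_N\|\le a\,r_N\qquad(a\ge1).
\end{equation}

Suppose that the labels are produced by a network with unknown weights $\Ws$. Does training without a regularizer recover $\Ws$, and could some other method do better? We answer both questions with \textbf{no assumption on the inputs}. For almost every $\Ws$, with probability one:
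\begin{enumerate}
\item If any estimator converges to $\Ws$, then so does $\Wh_N$. This happens exactly when $r_N\to0$, and exactly when an explicit series diverges in every direction (Theorem~\ref{thm:main}).
\item Any asymptotic error bound achieved by a convergent estimator is achieved by $\Wh_N$ up to a factor of $2$ (Theorem~\ref{thm:two}). Up to an iterated logarithm, the best possible bound is the observable number $r_N$ (Theorem~\ref{thm:rate}).
\end{enumerate}

\begin{example}
The estimator which ignores the data and returns a fixed matrix $\W_0$ is perfect when $\Ws=\W_0$. Hence a comparison with arbitrary estimators has to allow an exceptional set of weights, depending on the competitor.
\end{example}

There is also a less obvious reason for the words ``almost every''. Theorem~\ref{thm:exceptional} gives deterministic inputs for which a simple estimator converges for all $\Ws$, while $\Wh_N$ diverges for a dense $G_\delta$ set of $\Ws$.

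\subsection{Related reading}
Rychlik \cite{rychlik} proves that gradient descent needs no regularizer, provided that the minimum exists. His probability model deliberately avoids assuming independent or identically distributed inputs, and it is our starting point. Existence of the minimum for a fixed sample is treated in \cite{albert,nwaigwe}.

For least squares with deterministic inputs, Lai, Robbins and Wei \cite{lrw} proved convergence when the smallest eigenvalue $\lambda_{\min}$ of the Gram matrix diverges. For adaptive inputs, Lai and Wei \cite{laiwei} require in addition $\log\lambda_{\max}=o(\lambda_{\min})$, and show that this cannot be relaxed at a fixed parameter. For logistic regression, Gouri\'eroux and Monfort \cite{gourieroux} assume bounded inputs and a bounded condition number. Fahrmeir and Kaufmann \cite{fahrmeir} impose conditions on the Hessian throughout neighborhoods of $\Ws$. Chen, Hu and Ying \cite{chy} give analogues of both least squares theorems, which cover logistic regression with bounded inputs; see also \cite{denboer}. Chang and Ying \cite{changying} give an inconsistent example with unbounded adaptive inputs. The positive results just listed hold for every $\Ws$. We give up a null set and remove all side conditions.

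Drawing $\Ws$ at random in order to use martingales is an idea of Doob \cite{doob}. Sternby \cite{sternby} and Kumar \cite{kumar} applied it to Gaussian least squares, where the estimate is a posterior mean, and Hu \cite{hu} applied it to Bayes estimates in more general linear models. These are the closest predecessors of Theorem~\ref{thm:main}. In our setting $\Wh_N$ is not a posterior mean and need not exist, and the posterior need not be approximately Gaussian. Optimality of maximum likelihood outside a null set goes back to Le Cam \cite{lecam}, for regular models. Theorem~\ref{thm:two} assumes no regularity and no particular rate.

\section{On the meaning of convergence}\label{sec:model}

\begin{definition}[Sampling rule]
A sampling rule consists of a random seed, whose law does not depend on the weights, and of measurable functions which compute $\vec x^{(n)}$ from the seed and from $\vec t^{(1)},\ldots,\vec t^{(n-1)}$. Under the law $P_{\Ws}$, given the seed and the earlier labels, the $n$-th label is class $i$ with probability $\sigma_i(\Ws\vec x^{(n)})$.
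\end{definition}

Rules which ignore the labels give the model of \cite[Section 2]{rychlik}. General rules also cover active learning, adaptive testing and bandit algorithms. We fix an arbitrary rule.

Let $\F_N$ be generated by the seed and the first $N$ labels, and $\F_\infty$ by all the data. An \emph{estimator} is a sequence of $\F_N$-measurable matrices $\A_N\in Z$. A statement holds \emph{almost always} if it holds $P_{\Ws}$-almost surely for Lebesgue almost every $\Ws\in Z$.

To prove such statements, fix a closed ball $B\subset Z$. Let $\PP$ be the joint law obtained by drawing $\Ws$ uniformly from $B$ and then drawing the data from $P_{\Ws}$. By Fubini's theorem, a measurable statement holds almost always if it holds $\PP$-almost surely for every $B$. The ball is only a tool of the proof, and $\Wh_N$ remains the \textbf{unconstrained} minimizer.

Given the seed, the first $N$ labels have probability $e^{-L_N(\Ws)}$. Hence the conditional law $\Pi_N$ of $\Ws$ given $\F_N$ has the log-concave density
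\[
f_N(\W)=e^{-L_N(\W)}\Big/\int_Be^{-L_N},\qquad \W\in B.
\]
Let $\nu$ be the conditional law of $\Ws$ given $\F_\infty$. Martingale convergence, applied to a countable dense set of continuous functions on $B$, shows that $\Pi_N\to\nu$ weakly, almost surely.

We use two facts due to Borell \cite{borell}. A weak limit of log-concave probability measures is log-concave, and a log-concave measure is absolutely continuous on the affine hull of its support. Thus $\nu$ is a point mass or has no atoms. Put
\[
\DD=\{\nu\text{ is a point mass}\}\in\F_\infty .
\]
On $\DD$ the mass is almost surely located at $\Ws$. In particular, on $\DD$ the matrix $\Ws$ agrees with an $\F_\infty$-measurable one, namely the mean of $\nu$.

\begin{lemma}\label{lem:estimator}
For every estimator, $\A_N\to\Ws$ implies $\DD$, $\PP$-almost surely.
\end{lemma}
\begin{proof}
Let $\A_\infty=\lim\A_N$ where the limit exists, and $\A_\infty=0$ elsewhere. As $\A_\infty$ is $\F_\infty$-measurable,
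$\PP(\A_\infty=\Ws,\ \DD^c)=\mathbb E\bigl[1_{\DD^c}\,\nu(\{\A_\infty\})\bigr]=0$.
\end{proof}

\section{The second difference and the Hessian}

For unbounded inputs, the Hessian at one point says little about the loss nearby. We use instead the second difference
\[
\Delta_N(\W,\V)=L_N(\W+\V)+L_N(\W-\V)-2L_N(\W).
\]

\subsection{A single sample}
Let $N=1$, $\vec y=\boldsymbol\sigma(\W\vec x)$ and $\vec z=\V\vec x$. The second derivative, computed in \cite{rychlik}, is a variance:
\begin{equation}\label{eq:variance}
D^2L_1(\W)(\V,\V)=\vec z^\trans\bigl(\diag(\vec y)-\vec y\vec y^\trans\bigr)\vec z
=\frac12\sum_{i,j}y_iy_j(z_i-z_j)^2=\min_{c\in\reals}\sum_iy_i(z_i-c)^2 .
\end{equation}
The label enters the loss through a linear term, which cancels in the second difference:
\[
\Delta_1(\W,\V)=\log\sum_iy_ie^{z_i}+\log\sum_jy_je^{-z_j}=\log\sum_{i,j}y_iy_j\cosh(z_i-z_j).
\]
Since $\cosh u\ge1+u^2/2$, this is at least $\log\bigl(1+D^2L_1(\W)(\V,\V)\bigr)$.

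\subsection{Arbitrary sample size}
Summing over the samples, we obtain
\begin{equation}\label{eq:series}
\Delta_N(\W,\V)=\sum_{n=1}^N\log\sum_{i,j}y_i^{(n)}y_j^{(n)}\cosh\bigl(z_i^{(n)}-z_j^{(n)}\bigr)
\ge\log\bigl(1+D^2L_N(\W)(\V,\V)\bigr).
\end{equation}
All terms of this series are non-negative.

\begin{definition}[Exciting inputs]
The inputs are exciting at $\W$ if $\Delta_N(\W,\V)\to\infty$ for every $\V\in Z\setminus\{0\}$.
\end{definition}

By Dini's theorem the divergence is then uniform on each sphere $\|\V\|=\delta>0$. Let $\lambda_N(\W)$ be the smallest eigenvalue of $D^2L_N(\W)$ on $Z$, and let $\vec X_N$ be the matrix whose columns are the first $N$ inputs.

\begin{proposition}\label{prop:hessian}
If $\lambda_N(\W)\to\infty$ then the inputs are exciting at $\W$. If $\beta=\sup_n\|\vec x^{(n)}\|$ is finite, then
\begin{equation}\label{eq:compare}
D^2L_N(\W')(\V,\V)\ge e^{-2\beta\|\W'-\W\|}D^2L_N(\W)(\V,\V)
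\end{equation}
for all $\W,\W',\V$, and both properties are equivalent to $\lambda_{\min}(\vec X_N\vec X_N^\trans)\to\infty$.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:series}. Passing from $\W$ to $\W'$ multiplies each $y_i^{(n)}$ by at least $e^{-2\beta\|\W'-\W\|}$, so the last expression in \eqref{eq:variance} gives \eqref{eq:compare}. For $\V\in Z$ we have $D^2L_N(0)(\V,\V)=\|\V\vec X_N\|^2/C$, and
\[
\Delta_N(\W,\V)=\int_{-1}^1(1-|s|)\,D^2L_N(\W+s\V)(\V,\V)\,ds.
\]
By \eqref{eq:compare}, both $\Delta_N(\W,\V)$ and $D^2L_N(\W)(\V,\V)$ are comparable to $\|\V\vec X_N\|^2$, with constants independent of $N$. Dini's theorem completes the proof.
\end{proof}

\section{The wells of the loss function}

In this section the data are fixed. We compare the measure $\Pi_N$ with the convex sets
\[
K_N(a)=\Bigl\{\W\in B:L_N(\W)\le\min_BL_N+a\Bigr\}=\{f_N\ge e^{-a}\max f_N\}.
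\]
Put $\psi(a)=\inf_{0<s<1}s^{-d}e^{-(1-s)a}$. Then $\psi(a)\to0$ as $a\to\infty$, and $\sum_k\psi(q\log k)<\infty$ for every $q>1$. Estimates like part (1) below are standard for log-concave densities \cite{lovasz}.

\begin{lemma}\label{lem:wells}
Let $a\ge0$ and $\varepsilon>0$.
\begin{enumerate}
\item $\Pi_N(B\setminus K_N(a))\le\psi(a)$.
\item Let $p$ be a seminorm on $Z$, let $\A\in Z$, $\eta>0$, and $J=\{\W\in B:p(\W-\A)\le\eta\}$. If
\[
\Pi_N(J)>\frac1{1+s^de^{-a}},\qquad\text{where } s=\frac{\varepsilon}{2+\varepsilon},
\]
then $p(\vec U-\A)\le(1+\varepsilon)\eta$ for all $\vec U\in K_N(a)$.
\item If $\diam K_N(a)\ge\varepsilon$, then for every $s\in(0,1)$
\[
\Pi_N\Bigl\{\W:\min_{\|\V\|=s\varepsilon/2}\Delta_N(\W,\V)>2a\Bigr\}\le\psi(a)+d\,s\,e^a .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $K=K_N(a)$ and $f=f_N$. All three parts use a homothety $T\W=(1-s)\vec U+s\W$ with center $\vec U\in K$. It maps $B$ into $B$ and $K$ into $K$, multiplies volumes by $s^d$, and satisfies $f(T\W)\ge f(\vec U)^{1-s}f(\W)^s$.

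(1) Let $\vec U$ maximize $f$. For $\W\in B\setminus K$ we have $f(T\W)\ge e^{(1-s)a}f(\W)$. Integration over $B\setminus K$ gives $s^{-d}\ge e^{(1-s)a}\,\Pi_N(B\setminus K)$.

(2) Suppose that $\vec U\in K$ and $p(\vec U-\A)>(1+\varepsilon)\eta$. For $\W\in J$,
\[
p(T\W-\A)>(1-s)(1+\varepsilon)\eta-s\eta=\eta .
\]
So $TJ$ is disjoint from $J$. Also $f(\vec U)\ge e^{-a}f(\W)$, whence $f(T\W)\ge e^{-a}f(\W)$. Therefore $1\ge\Pi_N(J)+\Pi_N(TJ)\ge(1+s^de^{-a})\Pi_N(J)$, a contradiction.

(3) Choose $\vec U$ and $\V_0$ with $\vec U\pm\V_0\in K$ and $\|\V_0\|=\varepsilon/2$. Let $K'=s\vec U+(1-s)K\subset K$, the image of $K$ under the homothety of ratio $1-s$. If $\W\in K'$ then $\W\pm s\V_0\in K$, and so $\Delta_N(\W,s\V_0)\le2a$. From $\Pi_N(K)\le1$ we get $\operatorname{vol}(K)\max f\le e^a$. Hence
\[
\Pi_N(K\setminus K')\le\bigl(1-(1-s)^d\bigr)e^a\le d\,s\,e^a .
\]
Adding the bound of part (1) gives the claim.
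\end{proof}

Let $g_N=L_N(\Ws)-\min_BL_N$ be the excess loss of the true weights. Part (1) says that $\PP(g_N>a\mid\F_N)\le\psi(a)$. Summing over the values of an $(\F_N)$-stopping time $\tau$, we obtain
\begin{equation}\label{eq:stopping}
\PP(\tau<\infty,\ g_\tau>a)\le\psi(a)\,\PP(\tau<\infty).
\end{equation}
Fatou's lemma also gives $\PP(\liminf g_N>a)\le\psi(a)$, and therefore
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}g_N<\infty\qquad\PP\text{-almost surely}.
\end{equation}

\section{Existence and convergence of the minimum}

\begin{theorem}[Characterization of convergence]\label{thm:main}
For every sampling rule, the following properties are almost always equivalent:
\begin{enumerate}
\item[(a)] $\Wh_N\to\Ws$;
\item[(b)] $r_N\to0$;
\item[(c)] the inputs are exciting at $\Ws$.
\end{enumerate}
Moreover, for every estimator it is almost always true that $\A_N\to\Ws$ implies \textup{(a)--(c)}.
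\end{theorem}

\begin{proof}
We show that each property is $\PP$-almost surely equivalent to $\DD$. The last assertion then follows from Lemma~\ref{lem:estimator}. We may assume that $\Ws$ lies in the interior of $B$.

\smallskip\noindent\textbf{$\DD$ implies (a) and (b).}
On $\DD$, the $\Pi_N$-measure of every ball around $\Ws$ tends to $1$. By Lemma~\ref{lem:wells}(2), each $K_N(a)$ shrinks to $\Ws$, and so lies in the interior of $B$ for large $N$. By convexity, the minimum over $B$ is then the global minimum, and the convex set $S_N(a)$ cannot leave $B$. Thus, on $\DD$, for every $a\ge0$,
\begin{equation}\label{eq:shrink}
S_N(a)=K_N(a)\text{ for large }N,\qquad\sup_{\W\in S_N(a)}\|\W-\Ws\|\to0 .
\end{equation}
This gives (a) and (b).

\smallskip\noindent\textbf{$\DD$ implies (c).}
Suppose that $\Delta_N(\Ws,\V)\le2M$ for all $N$. Then for each $N$ one of the points $\Ws\pm\V$ has loss at most $L_N(\Ws)+M$. By \eqref{eq:liminf} and \eqref{eq:shrink}, there is an $a$ such that $\Ws\in S_N(a)$ infinitely often. So one of the points $\Ws\pm\V$ lies in $S_N(a+M)$ infinitely often, and \eqref{eq:shrink} forces $\V=0$.

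\smallskip\noindent\textbf{(a) implies $\DD$.}
Apply Lemma~\ref{lem:estimator} to $\Wh_N$, replaced by $0$ where it is undefined.

\smallskip\noindent\textbf{(b) implies $\DD$.}
Let $0<\delta<\operatorname{dist}(\Ws,\partial B)$, and suppose that $\ell=\|\Wh_N-\Ws\|>\delta>r_N$. By \eqref{eq:radius}, $L_N(\Ws)-L_N(\Wh_N)\ge\ell/r_N$. A step of length $\delta$ from $\Ws$ toward $\Wh_N$ stays in $B$, and by convexity it lowers the loss by at least $\delta/r_N$. Hence $g_N\ge\delta/r_N$.

By \eqref{eq:liminf} there is a subsequence on which $g_N$ is bounded. Since $r_N\to0$, we must have $\Wh_N\to\Ws$ along it. Along this subsequence, eventually $\Wh_N\in B$, and then $K_N(a)\subset S_N(a)$. By \eqref{eq:radius} and Lemma~\ref{lem:wells}(1), $\Pi_N$ gives mass at least $1-\psi(a)$ to the ball of radius $ar_N$ around $\Wh_N$, for every $a\ge1$. So $\nu$ is the point mass at $\Ws$.

\smallskip\noindent\textbf{(c) implies $\DD$.}
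Let $v_N=\frac12\iint\|\W-\W'\|^2\,d\Pi_N\,d\Pi_N$. These numbers converge to the corresponding integral $v_\infty$ for $\nu$, and $\DD=\{v_\infty=0\}$. By Lemma~\ref{lem:wells}(1),
\[
v_N\le\tfrac12\bigl(\diam K_N(a)\bigr)^2+\psi(a)(\diam B)^2 .
\]
Fix $\varepsilon>0$, and take $a$ so large that the last term is at most $\varepsilon^2/2$. Then $v_N>\varepsilon^2$ implies $\diam K_N(a)\ge\varepsilon$. Conditioning on $\F_N$ and using Lemma~\ref{lem:wells}(3), we obtain
\[
\PP\Bigl(v_N>\varepsilon^2,\ \min_{\|\V\|=s\varepsilon/2}\Delta_N(\Ws,\V)>2a\Bigr)\le\psi(a)+d\,s\,e^a .
\]
If (c) holds and $v_\infty>\varepsilon^2$, then by Dini's theorem this event occurs for all large $N$. Fatou's lemma gives
\[
\PP\bigl(\text{(c) holds and }v_\infty>\varepsilon^2\bigr)\le\psi(a)+d\,s\,e^a .
\]
Let $s\to0$, then $a\to\infty$, and finally $\varepsilon\to0$.
\end{proof}

Combining the theorem with Proposition~\ref{prop:hessian}, we obtain a statement in which neither the largest eigenvalue nor the condition number appears.

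\begin{corollary}[On the smallest eigenvalue]\label{cor:eigenvalue}
Almost always, $\lambda_N(\Ws)\to\infty$ implies $\Wh_N\to\Ws$. For bounded inputs, almost always,
\[
\Wh_N\to\Ws\iff\lambda_{\min}(\vec X_N\vec X_N^\trans)\to\infty .
\]
\end{corollary}

For unbounded inputs the condition $\lambda_N(\Ws)\to\infty$ is not necessary; see Appendix~\ref{app:sharp}.

\begin{corollary}[From weak to strong consistency]
Suppose that some estimator converges to $\Ws$ in probability for every $\Ws$ in a measurable set $G\subset Z$. Then $\Wh_N\to\Ws$ almost surely, for almost every $\Ws\in G$.
\end{corollary}
\begin{proof}
By dominated convergence, $1_G(\Ws)\min(1,\|\A_N-\Ws\|)\to0$ in $L^1(\PP)$. So a subsequence converges $\PP$-almost surely. Holding $\A_N$ constant between the terms of this subsequence gives an estimator to which Theorem~\ref{thm:main} applies.
\end{proof}

\section{Bounds on the rate of convergence}

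\subsection{Comparison with an arbitrary estimator}
We measure errors by seminorms $p_N$ on $Z$ which may depend on the data, in the sense that $p_N(\V)$ is $\F_N$-measurable for each $\V$. For example, $p_N(\V)$ may be $\|\V\|$, one entry $|v_{jk}|$, or the activation error $\|\V\vec x^{(N+1)}\|$, each divided by any proposed error bound.

\begin{theorem}[Optimality within a factor of two]\label{thm:two}
Fix a sampling rule, an estimator $\A_N$ and seminorms $p_N$. Almost always, if the properties of Theorem~\ref{thm:main} hold, then for every $a\ge0$
\begin{equation}\label{eq:closer}
\limsup_{N\to\infty}\ \sup_{\W\in S_N(a)}p_N(\W-\A_N)\le\limsup_{N\to\infty}p_N(\Ws-\A_N).
\end{equation}
In particular,
\begin{equation}\label{eq:two}
\limsup_{N\to\infty}p_N(\Wh_N-\Ws)\le2\limsup_{N\to\infty}p_N(\A_N-\Ws).
\end{equation}
The constant $2$ cannot be decreased, even for $C=D=2$.
\end{theorem}
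\begin{proof}
For a rational $\eta>0$ and an integer $k$, let
\[
E=\DD\cap\{p_N(\Ws-\A_N)\le\eta\text{ for all }N\ge k\}.
\]
On $\DD$ we may replace $\Ws$ by the mean of $\nu$, so $E$ agrees with an event of $\F_\infty$ up to a null set. By L\'evy's zero-one law, $\PP(E\mid\F_N)\to1$ almost surely on $E$. For $N\ge k$,
\[
\Pi_N\{\W:p_N(\W-\A_N)\le\eta\}\ge\PP(E\mid\F_N).
\]
The threshold in Lemma~\ref{lem:wells}(2) depends only on $d$, $a$ and $\varepsilon$. Hence, on $E$, for every $a$ and $\varepsilon$ we eventually have $p_N(\W-\A_N)\le(1+\varepsilon)\eta$ throughout $K_N(a)$, which equals $S_N(a)$ by \eqref{eq:shrink}. There are countably many pairs $(\eta,k)$, so \eqref{eq:closer} follows. The triangle inequality gives \eqref{eq:two}. Sharpness is proved in Appendix~\ref{app:sharp}.
\end{proof}

One may take for $\A_N$ the minimizer of $L_N(\W)+\frac12\alpha_N\|\W\|^2$, with $\alpha_N>0$ tuned on the data in any manner. So, almost always, \textbf{a regularizer cannot create convergence, and cannot improve its order}. Nor is exact training needed: by \eqref{eq:closer}, the bound \eqref{eq:two} persists if gradient descent is stopped once $L_N$ is within a fixed constant of its minimum.

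\subsection{An error bound computed from the loss}
Fix $b\ge1$ with $\psi(b)\le1/4$. It depends only on $d$.

\begin{lemma}[A maximal inequality]\label{lem:maximal}
Given $a,\delta,\delta'>0$, call $N$ admissible if $\Wh_N$ exists and lies in $B$, $R_N(a)\le\delta$ and $R_N(b)\le\delta'$. With $\PP$-probability at least $1-2\psi(a)$, all admissible $N$ satisfy $\|\Wh_N-\Ws\|\le\delta+2\delta'$.
\end{lemma}
\begin{proof}
Let $\tau_0$ be the first admissible time. Let $\tau_{j+1}$ be the first admissible $N>\tau_j$ with $\|\Wh_N-\Wh_{\tau_j}\|>2\delta'$. Put $\pi_j=\PP(\tau_j<\infty)$.

If $\tau_{j+1}<\infty$, then $\Ws$ is farther than $\delta'$ from $\Wh_{\tau_j}$ or from $\Wh_{\tau_{j+1}}$. Thus $g_{\tau_j}>b$ or $g_{\tau_{j+1}}>b$. By \eqref{eq:stopping}, $\pi_{j+1}\le(\pi_j+\pi_{j+1})/4\le\pi_j/2$, and so $\sum_j\pi_j\le2$.

Using \eqref{eq:stopping} again, outside an event of probability at most $2\psi(a)$ we have $g_{\tau_j}\le a$, and hence $\|\Wh_{\tau_j}-\Ws\|\le\delta$, for every finite $\tau_j$. Each admissible $N$ lies in some interval $[\tau_j,\tau_{j+1})$, and then $\|\Wh_N-\Wh_{\tau_j}\|\le2\delta'$.
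\end{proof}

\begin{theorem}[The width determines the rate]\label{thm:rate}
Fix a sampling rule and an estimator $\A_N$. Almost always, if $r_N\to0$ then
\begin{equation}\label{eq:rate}
\limsup_{N\to\infty}\frac{\|\Wh_N-\Ws\|}{r_N\log\log(1/r_N)}\le1,
\qquad
\limsup_{N\to\infty}\frac{\|\A_N-\Ws\|}{r_N}\ge\frac12 .
\end{equation}
If in addition the inputs are bounded, then with $\lambda_N=\lambda_N(\Ws)$,
\begin{equation}\label{eq:bounded-rate}
\|\Wh_N-\Ws\|\le(1+o(1))\sqrt{\frac{2\log\log\lambda_N}{\lambda_N}} .
\end{equation}
\end{theorem}
\begin{proof}
Some point of $S_N(1)$ is at distance at least $r_N/2$ from $\A_N$. So the lower bound is \eqref{eq:closer} with $a=1$ and $p_N=\|\cdot\|/r_N$.

For the upper bound, fix $q>1$ and put $a_k=q\log k$ for $k\ge3$. Apply Lemma~\ref{lem:maximal} with $a=a_k$, $\delta=a_kq^{-k}$ and $\delta'=bq^{-k}$. By the Borel--Cantelli lemma its conclusion holds for all large $k$. If $N$ is large and $q^{-k-1}<r_N\le q^{-k}$, then $N$ is admissible by \eqref{eq:radius} and Theorem~\ref{thm:main}. Hence
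\[
\|\Wh_N-\Ws\|\le(a_k+2b)q^{-k}\le(q^2+o(1))\,r_N\log\log(1/r_N).
\]
Now let $q\to1$ along a sequence.

For bounded inputs we have $\lambda_N\to\infty$. Take instead $\delta=q\sqrt{2a_kq^{-k}}$ and $\delta'=q\sqrt{2bq^{-k}}$, and let $q^k\le\lambda_N<q^{k+1}$. By \eqref{eq:compare} and Taylor's formula,
\[
L_N(\Wh_N+\V)-L_N(\Wh_N)\ge\tfrac12\,e^{-2\beta(\|\V\|+\|\Wh_N-\Ws\|)}\lambda_N\|\V\|^2 .
\]
For large $N$ the right-hand side exceeds $a_k$ when $\|\V\|=\delta$, and exceeds $b$ when $\|\V\|=\delta'$. So $N$ is admissible, and the error is at most $\delta+2\delta'\le(q^2+o(1))\sqrt{2\log\log\lambda_N/\lambda_N}$. Again let $q\to1$.
\end{proof}

For comparison, the classical bound for bounded adaptive inputs, valid at every $\Ws$ under the Lai--Wei condition, has order $\sqrt{\log\lambda_{\max}/\lambda_{\min}}$ \cite{chy,laiwei}.

\begin{remark}
The proofs of Theorem~\ref{thm:main} and of \eqref{eq:closer}--\eqref{eq:rate} use only that $e^{-L_N}$ is the likelihood and that each summand of $L_N$ is a finite convex function. Analyticity serves only to make the minimizer unique. These results therefore hold unchanged for probit and Poisson regression, with or without known offsets.
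\end{remark}

\section{The exceptional set in the case of two classes}\label{sec:two}

One might expect that for deterministic inputs Corollary~\ref{cor:eigenvalue} holds at every $\Ws$, as its analogue for least squares does \cite{lrw}. We show that this fails as soon as there are two features.

Let $C=2$, and identify $\W\in Z$ with the difference $\bth\in\reals^D$ of its rows. This multiplies norms by $\sqrt2$. We write the labels as $t=\pm1$. An input is determined by its \emph{activation}, the linear form $\bth\mapsto\bth^\trans\vec x$. It contributes $\phi(t\,\bth^\trans\vec x)$ to the loss, where $\phi(u)=\log(1+e^{-u})$. The function $\phi$ is decreasing and $1$-Lipschitz, and
\[
\max\bigl(0,\,-u,\,\log2-u/2\bigr)\le\phi(u)\le e^{-u}.
\]

In the next two lemmas we are given $\bth_0\ne0$ and a finite list of earlier inputs, and we append a finite deterministic block of inputs. The events depend only on the labels of the block, and the conclusions hold whatever the earlier labels are. We put $s(\bth)=\bth^\trans\bth_0/\|\bth_0\|^2$.

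Both blocks contain \emph{walls}. These are very large inputs whose labels are nearly certain at $\bth_0$. A wall turns a chance fluctuation in a well measured direction into a large error in a poorly measured one.

\begin{lemma}\label{lem:blockA}
Let $D\ge2$ and $k\ge1$. There are a block and an event $E$ with $P_{\bth_0}(E)>1-2^{-k}$ such that on $E$, at some time within the block, the loss has no minimizer with $\|\bth\|\le k$.
\end{lemma}
\begin{proof}
Let $\vec e$ be a unit vector orthogonal to $\bth_0$. Put $w(\bth)=\bth^\trans\vec e$ and $\kappa=k/\|\bth_0\|$. Let $\Lambda$ bound the loss of the earlier inputs, for all labels, on the segment $\{(\kappa+3)\bth_0+c\,\vec e:0\le c\le\kappa+2\}$. Choose in turn integers $h\ge2$ and $m$, and a number $\gamma\ge h$, such that
\[
h\bigl(\phi(\kappa+1)-\phi(\kappa+2)\bigr)>\Lambda+2\kappa+4,\qquad
(1-2^{-h})^m<2^{-k-1},\qquad me^{-\gamma}<2^{-k-1}.
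\]
The block has $m$ rounds. With $\rho_j=(h+1)^j$, round $j$ consists of $h$ \emph{coins} with activation $\rho_jw$ and one wall with activation $\gamma(s-\rho_jw)$. At $\bth_0$ the coins are fair, and a wall has label $-1$ with probability at most $e^{-\gamma}$. Let $E$ be the event that all walls have label $+1$ and that in some round all coins have label $+1$. Then $P_{\bth_0}(E)>1-2^{-k}$.

Let $j$ be such a round. Let $F$ be the total loss at its end, minus $h(j-1)\log2$, and write $u=\rho_jw(\bth)$. The loss of the coins of the earlier rounds differs from $h(j-1)\log2$ by at most $h\sum_{i<j}\rho_i|w|\le|u|$. If $\|\bth\|\le k$ then $s(\bth)\le\kappa$, and so
\[
F(\bth)\ge h\phi(u)+\gamma\max(0,u-\kappa)-|u|\ge h\phi(\kappa+1)-\kappa-1 .
\]
For the second inequality, use $\phi(u)\ge\log2+|u|/2$ when $u\le0$, monotonicity of $\phi$ when $0\le u\le\kappa+1$, and $\gamma\ge h$ when $u\ge\kappa+1$.

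At $\bth'=(\kappa+3)\bth_0+(\kappa+2)\rho_j^{-1}\vec e$ we have $u=\kappa+2$, and each of the first $j$ walls has activation at least $\gamma$. Hence
\[
F(\bth')\le\Lambda+(\kappa+2)+h\phi(\kappa+2)+1<h\phi(\kappa+1)-\kappa-1 .\qedhere
\]
\end{proof}

The second block isolates one rare label by a polynomial. A similar device is used in \cite{chardon} to produce large likelihood ratios.

\begin{lemma}\label{lem:blockB}
Let $D\ge4$. There are a block and an event $E'$ with $P_{\bth_0}(E')>1/3$ such that on $E'$, at the end of the block, every minimizer of the loss is farther than $\|\bth_0\|/2$ from $\bth_0$.
\end{lemma}
\begin{proof}
Let $\vec e_0,\vec e_1,\vec e_2$ be orthonormal and orthogonal to $\bth_0$. Let $\Lambda$ bound the loss of the earlier inputs, for all labels, on the ball $\|\bth\|\le\|\bth_0\|+1$. Choose $m$ with $\ell:=\log m>2\Lambda+9$, and put
\[
u_j(\bth)=\ell(m+1)^2\,\bth^\trans(\vec e_0+j\vec e_1+j^2\vec e_2),\qquad j=1,\ldots,m.
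\]
The block consists of $m$ inputs with activations $u_j-\ell s$ and $m$ walls with activations $\gamma(s-u_j)$. Let $E'$ be the event that all walls, and exactly one of the other $m$ inputs, have label $+1$. As $\gamma\to\infty$, its probability at $\bth_0$ tends to $(m/(m+1))^m>1/e$. Fix $\gamma\ge\ell^2$ with $P_{\bth_0}(E')>1/3$.

Suppose that $E'$ occurs, with label $+1$ at index $j$. If $s(\bth)\ge1/2$, this input and the $j$-th wall together contribute at least
\[
(\ell s-u_j)+\gamma\max(0,u_j-s)\ge(\ell-1)s>\Lambda+4 .
\]
Now take $\bth'=\bth_0/\ell-(m+1)^{-2}(j^2\vec e_0-2j\vec e_1+\vec e_2)$. It satisfies $\|\bth'\|\le\|\bth_0\|+1$, $s=1/\ell$ and $u_i=-\ell(i-j)^2$. Its total loss is at most
\[
\Lambda+\phi(-1)+me^{-\ell}+me^{-\gamma/\ell}\le\Lambda+4 .
\]
So every minimizer has $s<1/2$, which gives the claim.
\end{proof}

We assemble the blocks by a category argument, in the spirit of Freedman \cite{freedman}.

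\begin{theorem}[The exceptional set]\label{thm:exceptional}
Let $C=2$.
\begin{enumerate}
\item Let $D=1$. For every sampling rule and \textbf{every} $\Ws$, almost surely, if $\lambda_N(\W)\to\infty$ for all $\W$ then $\Wh_N\to\Ws$.
\item Let $D\ge2$. There is a deterministic sequence of inputs such that $\lambda_N(\W)\to\infty$ for all $\W$, and such that some estimator converges almost surely to $\Ws$ for all $\Ws$. Nevertheless, for all $\Ws$ in a dense $G_\delta$ set, almost surely $\Wh_N$ exists for large $N$ and $\limsup\|\Wh_N\|=\infty$.
\item If $D\ge4$, one can also arrange that, for all $\Ws$ in this set, $\Wh_N$ does not converge to $\Ws$ even in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix $\V\neq0$. The likelihood ratio $\exp(L_N(\Ws)-L_N(\Ws+\V))$ is a non-negative $P_{\Ws}$-martingale, so it is almost surely bounded. By \eqref{eq:series},
\[
L_N(\Ws+2\V)-L_N(\Ws)=\Delta_N(\Ws+\V,\V)+2\bigl(L_N(\Ws+\V)-L_N(\Ws)\bigr)\to\infty .
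\]
The same holds for $-\V$. As $Z$ is a line, $\Wh_N$ eventually exists and lies between $\Ws-2\V$ and $\Ws+2\V$. Let $\V\to0$ along a sequence.

(2) and (3). Let $\bth_1,\bth_2,\ldots$ be a dense sequence of nonzero vectors. Stage $k$ consists of the $D$ standard basis vectors, then the block of Lemma~\ref{lem:blockA} for $\bth_k$ and $k$, and then, if $D\ge4$, the block of Lemma~\ref{lem:blockB} for $\bth_k$. Call the corresponding events $E_k$ and $E_k'$.

The basis vectors alone make $\lambda_N(\W)$ diverge for all $\W$, and the empirical log-odds of their labels converge almost surely to the coordinates of the true $\bth$. Once each of them has received both labels, $L_N(\bth)\ge\sum_i|\theta_i|$, so $\Wh_N$ exists.

Let $U_k$ be the set of $\bth$ with $\|\bth-\bth_k\|<\|\bth_k\|/4$, with $P_{\bth}(E_k)>1-2^{-k}$ and, if $D\ge4$, with $P_{\bth}(E_k')>1/3$. It is open and contains $\bth_k$. By Baire's theorem, $\bigcap_j\bigcup_{k\ge j}U_k$ is a dense $G_\delta$ set.

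Let $\bth$ belong to it, and consider the infinitely many $k$ with $\bth\in U_k$. Almost surely all but finitely many of these $E_k$ occur, which proves (2). On each of these $E_k'$, every minimizer at the end of stage $k$ is farther than $\|\bth_k\|/4\ge\|\bth\|/5>0$ from $\bth$. This proves (3).
\end{proof}

By Corollary~\ref{cor:eigenvalue}, the same inputs give $\Wh_N\to\Ws$ for almost every $\Ws$. We do not know whether part (3) holds for $D=2$ or $D=3$.

\appendix
\section{Sharpness of the factor two}\label{app:sharp}

We use the notation of Section~\ref{sec:two}, with $D=2$ and $\bth=(u,v)$. The rule below locates $u/v$ by bisection. A competitor can report the middle of the current interval, while the minimum of the loss sits at its end.

\begin{proposition}
There are a sampling rule, an estimator $\A_N$ and deterministic times $N_k$ such that, for all $\bth$ in a set of positive measure, with positive probability $\A_N\to\bth$ and
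\[
\limsup_{k\to\infty}2^k\|\A_{N_k}-\bth\|\le\frac v2,\qquad
\limsup_{k\to\infty}2^k\|\widehat{\bth}_{N_k}-\bth\|\ge v>0 .
\]
Moreover, $\lambda_N(\bth)$ stays bounded.
\end{proposition}

Taking $p_{N_k}=2^k\|\cdot\|$, and $p_N=0$ at other times, shows that \eqref{eq:two} fails with any constant below $2$.

\begin{proof}
Let $\delta_j=4^{-j}/8$, and choose $\rho_j\ge1$ with $\rho_j^2\exp(-\rho_j\delta_j^2/4)\le2^{-j}/10$. The first input is $(1,0)$. Put $I_0=[0,1]$. At stage $k\ge1$, let $c_k$ be the midpoint of $I_{k-1}$ and use the input $\rho_k(1,-c_k)$. Let $I_k$ be the right half of $I_{k-1}$ if the label is $+1$, and the left half otherwise. The stage ends, at time $N_k$, with $16^k$ copies of the input $(0,1)$.

Consider the $\bth$ with $1<v<2$ for which $\xi=u/v$ lies in $(0,1)$ and satisfies $\operatorname{dist}(\xi,2^{-j}\mathbb Z)\ge\delta_j$ for all $j\ge1$. The last condition excludes a set of $\xi$ of measure at most $1/4$. For these $\bth$ we have $\partial_u^2L_N(\bth)\le1+\sum_j\rho_j^2e^{-\rho_j\delta_j}\le2$, so $\lambda_N(\bth)$ is bounded.

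Let $E$ be the event that the first label is $+1$ and that each bisection label is the sign of $\xi-c_k$. Its probability is at least $\frac12-\sum_ke^{-\rho_k\delta_k}\ge\frac25$. From now on we work on $E$, where $\xi\in I_k$ for all $k$.

Let $\tilde v_k$ be the empirical log-odds of the last $16^k$ labels of stage $k$, or $0$ if these are all equal. By Hoeffding's inequality and the Borel--Cantelli lemma, $\tilde v_k=v+o(2^{-k})$. Put $\A_N=(c_{k+1}\tilde v_k,\tilde v_k)$ for $N_k\le N<N_{k+1}$. Since $|c_{k+1}-\xi|\le2^{-k-1}$, the claims about $\A_N$ hold, and Theorem~\ref{thm:main} applies.

Write $\widehat{\bth}_{N_k}=(\hat u_k,\hat v_k)$. Apply \eqref{eq:two} with $p_{N_k}$ equal to $2^k$ times the absolute value of the second coordinate, and $p_N=0$ at other times. It gives $\hat v_k=v+o(2^{-k})$ almost always. In particular $1<\hat v_k<2$ for large $k$.

Let $b_k$ be the right endpoint of $I_k$, and put $\xi_k=b_k-4^{-k}$. A stage $j\le k$ with bisection label $-1$ has $c_j\ge b_k$ and $c_j-\xi\ge\delta_j$. If $2^{-k}\le\delta_j/2$, then $c_j-\xi_k\ge\delta_j-2^{-k}\ge\delta_j/2$. Otherwise $c_j-\xi_k\ge4^{-k}\ge\delta_j^2/4$. In both cases $c_j-\xi_k\ge\delta_j^2/4$.

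Only these inputs contribute positively to $\partial_uL_{N_k}$. Keeping them and the first input, we obtain for large $k$
\[
\partial_uL_{N_k}(\xi_k\hat v_k,\hat v_k)\le-\frac1{1+e^2}+\sum_j\rho_je^{-\rho_j\delta_j^2/4}\le-\frac1{1+e^2}+\frac1{10}<0 .
\]
By convexity $\hat u_k>\xi_k\hat v_k$, and therefore $\hat u_k-u\ge v(b_k-\xi)-o(2^{-k})$. Almost every $\xi$ has arbitrarily long runs of zeros in its binary expansion, so $\limsup2^k(b_k-\xi)=1$. This gives the second inequality.
\end{proof}

\end{document}
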